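\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for the\\ Robbins--Monro Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Wang and Ding that the Robbins--Monro augmented Lagrangian method (RMALM) converges linearly in mean square and finds an $\varepsilon$-solution in $\mathcal{O}(1/\varepsilon^{1+q})$ steps, for every $q>0$. One scalar inequality replaces all the monotone operator theory in the original proof and controls both the primal and the dual error. We recover the original constant, drop the hypothesis on the inverse of the saddle operator, and also cover $q=0$, where the complexity is $\mathcal{O}(1/\varepsilon)$. The same inequality proves their almost sure convergence theorem without martingales.
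\end{abstract}

\section{Introduction}\label{sec:intro}

The problem studied here is the stochastic convex program
\begin{equation}\label{nlp}
\min_{x\in X}\ f(x)=f_0(x)+\E_\xi\big(F(x,\xi)\big)\quad\text{s.t.}\quad h(x)=(h_1(x),\dots,h_M(x))^T\le0 .
\end{equation}
The set $X\subseteq\R^n$ is nonempty, convex and compact, with diameter $d$. The functions $f,h_1,\dots,h_M$ are convex and continuously differentiable on $\R^n$, and $L_h$ is a Lipschitz constant of $h$ on $X$.

The augmented Lagrangian method (ALM) is due to Hestenes \cite{Hes} and Powell \cite{Pow}. Rockafellar \cite{RocPPA,RocALM} derived its linear rate by identifying it with a proximal point algorithm on the dual problem, and Xu \cite{Xu} obtained sublinear rates for its inexact form from a direct one-step estimate. When $f$ is an expectation, the subproblems can be solved by the stochastic approximation of Robbins and Monro \cite{RM}, whose mean square error on a strongly convex problem is $\mathcal{O}(1/s)$ after $s$ steps \cite{NJLS,BCN}.

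Several methods combine a linearly convergent outer loop with stochastic inner loops of growing length. For linear equality constraints on the whole space, Xie and Shanbhag \cite{XS} reach the complexity $\mathcal{O}(1/\varepsilon)$ with a stochastic ADMM, and Bollapragada et al.\ \cite{Bol} reach $\mathcal{O}(\varepsilon^{-1}\log(1/\varepsilon))$ with an adaptive sampling ALM, analyzed through the Moreau envelope of the dual function. Cui and Shanbhag \cite{CS} study a proximal point scheme of this type.

For the nonlinear inequalities in \eqref{nlp}, Wang and Ding \cite{WD} introduced the RMALM. Their main result \cite[Theorem 3.4]{WD} is a linear rate and the complexity $\mathcal{O}(1/\varepsilon^{1+q})$. They compare each iteration with an exact ALM step, and analyze that step with maximal monotone operators. The dual error is bounded through the equivalence with the proximal point algorithm and the contraction property of resolvents. The primal error is bounded separately, through a residual estimate from \cite{RocALM} for the saddle operator $T_l$ of the Lagrangian and the additional hypothesis that $T_l^{-1}$ is Lipschitz continuous at the origin.

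We keep their comparison with an exact step and the standard induction for the inner loop, and we remove all of the operator theory. This gives the following.
\begin{itemize}
\item[1)] A proof of the main theorem that uses only first-order optimality conditions and basic properties of projections and strong convexity. It consists of Lemmas \ref{lem:gap}, \ref{lem:exact} and \ref{lem:inner} and Theorems \ref{thm:rec} and \ref{thm:main}. The hypothesis on $T_l^{-1}$ disappears, and $q=0$ is allowed.
\item[2)] A pathwise proof of the almost sure convergence theorem \cite[Theorem 2.3]{WD}. It needs neither Danskin's theorem nor supermartingale convergence, and it does not assume strict convexity, centered errors or a unique multiplier.
\item[3)] A repair of one hypothesis. In \cite{WD} the dual function is assumed strongly concave. As $X$ is compact, this cannot hold on its whole domain. Our proof makes no use of that inconsistency: it works under a weaker assumption, which we show can be satisfied.
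\end{itemize}

Section \ref{sec:salm} contains the basic inequality and the almost sure result, and Section \ref{sec:rmalm} proves the main theorem. Section \ref{sec:ex}, on which the earlier proofs do not depend, discusses strong concavity. Section \ref{sec:con} concludes.

\section{SALM: the exact step and its random perturbation}\label{sec:salm}

For $y\in\R^M_+$ and $c>0$, the Lagrangian, the dual function and the augmented Lagrangian are
\begin{gather*}
l(x,y):=f(x)+\langle h(x),y\rangle,\qquad g(y):=\min_{x\in X}l(x,y),\\
L(x,y,c):=f(x)+\frac1{2c}\big(\|(y+ch(x))_+\|^2-\|y\|^2\big),
\end{gather*}
where $(\cdot)_+$ projects onto $\R^M_+$. As functions of $x$, both $l$ and $L$ are the sum of $f$ and a differentiable convex function. The function $g$ is concave, and it is Lipschitz because $h$ is bounded on $X$. A \emph{dual solution} is a maximizer of $g$ over $\R^M_+$. An \emph{exact step} from $y$ is a pair
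\begin{equation}\label{exact}
\hat x\in\arg\min_{x\in X}L(x,y,c),\qquad \hat y:=(y+ch(\hat x))_+ .
\end{equation}

The next lemma is a scalar form of the classical one-step estimate for proximal and multiplier methods (cf.\ \cite{Gul} and \cite[Theorem 3]{Xu}). Its first assertion is also classical, and appears in \cite[Lemma 2.2]{WD}. What matters below is to keep both of the gaps $P$ and $Q$.

\begin{lemma}\label{lem:gap}
Let $y^*$ be a dual solution and $(\hat x,\hat y)$ an exact step from $y$. Put
\[
r:=\|y-y^*\|,\quad \hat r:=\|\hat y-y^*\|,\quad P:=l(\hat x,y^*)-g(y^*)\ge0,\quad Q:=g(y^*)-g(\hat y)\ge0 .
\]
Then $l(\hat x,\hat y)=g(\hat y)$ and
\begin{equation}\label{gap}
c\,(P+Q)\le\hat r\,(r-\hat r).
\end{equation}
In particular, $\hat r\le r$.
\end{lemma}

\begin{proof}
The convex functions $L(\cdot,y,c)$ and $l(\cdot,\hat y)$ have the same gradient $\nabla f(\hat x)+\sum_j\hat y_j\nabla h_j(\hat x)$ at $\hat x$. Since $\hat x$ minimizes the first over $X$, it minimizes the second. Thus $l(\hat x,\hat y)=g(\hat y)$, and so $P+Q=\langle h(\hat x),y^*-\hat y\rangle$. The projection defining $\hat y$ gives $\langle y+ch(\hat x)-\hat y,\,y^*-\hat y\rangle\le0$. Hence
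\[
c\,(P+Q)\le\langle \hat y-y,\,y^*-\hat y\rangle=\langle y-y^*,\,\hat y-y^*\rangle-\hat r^2\le r\hat r-\hat r^2 .\qedhere
\]
\end{proof}

The case $y=y^*$ supplies the only duality fact we need. Then $\hat y=y^*$, which by \eqref{exact} means $h(\hat x)\le0$ and $\langle h(\hat x),y^*\rangle=0$. So $f(\hat x)=g(y^*)\le l(x,y^*)\le f(x)$ for all feasible $x$. Therefore
\begin{equation}\label{xstar}
\text{problem \eqref{nlp} has a solution $x^*$ that minimizes $l(\cdot,y^*)$ over $X$.}
\end{equation}

From now on, $(\hat x^{k+1},\hat y^{k+1})$ is an exact step from $y^k$ with a given penalty $c^k>0$, and we write $r_k:=\|y^k-y^*\|$ and $\hat r_k:=\|\hat y^k-y^*\|$. The stochastic ALM (SALM) of \cite{WD} starts at $y^0\in\R^M_+$ and perturbs the exact step by random vectors $\epsilon^k$:
\begin{equation}\label{salm}
x^{k+1}=\hat x^{k+1}-c^k\epsilon^{k+1},\qquad y^{k+1}=\big(y^k+c^kh(x^{k+1})\big)_+ .
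\end{equation}
The errors in the multipliers are summable on almost every path, so the usual deterministic quasi-Fej\'er argument \cite{RocPPA,CL} applies; see \cite{CM} for general stochastic proximal point results. The following theorem contains \cite[Theorem 2.3]{WD}, in which $c^k=c^0k^{-q}$ with $q\in(\frac12,1]$. It is not used later.

\begin{theorem}\label{thm:as}
Suppose that a dual solution exists, $\sum c^k=\infty$, $\sum(c^k)^2<\infty$ and $\sup_k\E\|\epsilon^k\|^2<\infty$. Then the sequence $y^k$ in \eqref{salm} converges almost surely to a dual solution.
\end{theorem}

\begin{proof}
The series $\sum(c^k)^2(1+\|\epsilon^{k+1}\|^2)$ has finite mean, so it converges almost surely. Fix a path on which it does. Then $c^k\epsilon^{k+1}\to0$, so some ball contains $X$ and all the $x^k$. If $\Lambda$ is a Lipschitz constant of $h$ on this ball, then
$e_{k+1}:=\|y^{k+1}-\hat y^{k+1}\|\le\Lambda(c^k)^2\|\epsilon^{k+1}\|$, which is summable.

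For any dual solution $y^*$, Lemma \ref{lem:gap} gives
\[
0\le r_k-\hat r_{k+1}\le r_k-r_{k+1}+e_{k+1}.
\]
Thus $r_k+\sum_{j>k}e_j$ is nonincreasing, $r_k$ converges, and $\sum(r_k-\hat r_{k+1})<\infty$. The sequence $\hat y^k$ is bounded, so \eqref{gap} yields $\sum c^k\big(g(y^*)-g(\hat y^{k+1})\big)<\infty$. As $\sum c^k=\infty$ and $g$ is continuous, a subsequence of $\hat y^k$ tends to a dual solution $\bar y$. So does the same subsequence of $y^k$. Taking $y^*=\bar y$ above shows that $\|y^k-\bar y\|$ converges, and its limit must be $0$.
\end{proof}

\section{RMALM: linear rate and total complexity}\label{sec:rmalm}

Fix $x^0\in\R^n$, $y^0\in\R^M_+$, a penalty $c^k\equiv c>0$ and integers $S^k\ge2$. Iteration $k\ge0$ of the RMALM sets $w_1^k=x^k$ and computes
\begin{equation}\label{rmalm}
\begin{aligned}
&w^k_{s+1}=\Pi_X\big(w_s^k-\gamma_s^kG_s^k\big),\qquad s=1,\dots,S^{k+1}-1,\\
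&x^{k+1}=w^k_{S^{k+1}},\qquad y^{k+1}=\big(y^k+ch(x^{k+1})\big)_+ .
\end{aligned}
\end{equation}
Here $\Pi_X$ projects onto $X$, and $G_s^k$ is a sampled gradient of $L(\cdot,y^k,c)$ at $w_s^k$. The step sizes are those of \cite{WD}: with $\mu$ as in Assumption \ref{a:f} below,
\begin{equation}\label{steps}
\gamma_s^k=\frac{\tau_s\eta^k}{s+\beta},\qquad 0<\underline\tau<\tau_s<\bar\tau,\qquad \frac1{\mu\underline\tau}<\eta^k<\eta,\qquad \beta>2\mu\eta\bar\tau-1 .
\end{equation}

\subsection{Convergence analysis}

\begin{assumption}\label{a:g}
There is a dual solution $y^*$, and $g$ is $\alpha$-strongly concave, $\alpha>0$, on a convex set $Y\subseteq\R^M_+$ that contains $y^*$ and, almost surely, every $\hat y^k$.
\end{assumption}

\begin{assumption}\label{a:f}
On $X$, the function $f$ is $\mu$-strongly convex, $\mu>0$.
\end{assumption}

The hypothesis on $g$ in \cite{WD} is the case $Y=\R^M_+$; a continuous strongly concave function on a closed convex set attains its maximum. By Assumption \ref{a:f}, the point $x^*$ in \eqref{xstar} is the only solution of \eqref{nlp}, and $\hat x^{k+1}$ is determined by $y^k$.

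\begin{lemma}\label{lem:exact}
Under Assumptions \ref{a:g} and \ref{a:f}, almost surely for every $k\ge0$,
\begin{equation}\label{contract}
\|\hat y^{k+1}-y^*\|\le\frac{r_k}{1+\alpha c},\qquad \|\hat x^{k+1}-x^*\|\le\frac{r_k}{\sqrt{2\mu c}} .
\end{equation}
\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{lem:gap} with $y=y^k$. At distance $t$ from its minimizer over a convex set, a $\lambda$-strongly convex function exceeds its minimum by at least $\lambda t^2/2$. Apply this to $-g$ on $Y$, to the nonnegative function $l(\hat x,\cdot)-g$ on $Y$, which vanishes at $\hat y$, and to $l(\cdot,y^*)$ on $X$. In this order we get
\[
Q\ge\tfrac\alpha2\hat r^2,\qquad P\ge\tfrac\alpha2\hat r^2,\qquad P\ge\tfrac\mu2\|\hat x-x^*\|^2 .
\]
By \eqref{gap}, the first two give $\alpha c\,\hat r^2\le\hat r(r-\hat r)$, and the third gives $\frac{\mu c}2\|\hat x-x^*\|^2\le\hat r(r-\hat r)\le r^2/4$.
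\end{proof}

For the inner loop, let $\mathcal H^k_{s-1}$ be the $\sigma$-algebra of all samples drawn before $G_s^k$. We need \cite[Assumption 3.3]{WD} only at the iterates.

\begin{assumption}\label{a:G}
There is $\sigma>0$ such that, for $k\ge0$ and $2\le s<S^{k+1}$,
\[
\E\big(G_s^k\mid\mathcal H^k_{s-1}\big)=\nabla_xL(w_s^k,y^k,c),\qquad \E\big(\|G_s^k\|^2\mid\mathcal H^k_{s-1}\big)\le\sigma^2 .
\]
\end{assumption}

The next proof is the standard induction of \cite{NJLS,BCN}, also used in \cite[Lemma 3.2]{WD}. Starting it at $s=2$ allows $x^0\notin X$.

\begin{lemma}\label{lem:inner}
Under \eqref{steps} and Assumptions \ref{a:f} and \ref{a:G}, for every $k\ge0$,
\[
\E\big(\|x^{k+1}-\hat x^{k+1}\|^2\mid\mathcal H_0^k\big)\le\frac v{S^{k+1}},\qquad
v:=\max\Big\{\frac{\eta^2\bar\tau^2\sigma^2}{2\mu\eta\underline\tau-1},\ (\beta+1)d^2\Big\}.
\]
\end{lemma}

\begin{proof}
For $s\ge2$ put $b_s:=\E(\|w_s^k-\hat x^{k+1}\|^2\mid\mathcal H_0^k)$, $t:=s+\beta$ and $a:=\tau_s\eta^k$. Strong convexity and the optimality of $\hat x^{k+1}$ give $\langle\nabla_xL(w,y^k,c),w-\hat x^{k+1}\rangle\ge\mu\|w-\hat x^{k+1}\|^2$ for $w\in X$. As $\Pi_X$ is nonexpansive, expanding the square yields
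\[
b_{s+1}\le\Big(1-\frac{2\mu a}t\Big)b_s+\frac{a^2\sigma^2}{t^2}.
\]
By \eqref{steps}, $2\mu a\le t$ and $a\in[1/\mu,\bar\tau\eta]$. The function $a^2\sigma^2/(2\mu a-1)$ increases on this interval and is at most $v$ at its right end. So $b_s\le v/(t-1)$ implies
\[
b_{s+1}\le\frac{(t-2\mu a)v+(2\mu a-1)v}{t(t-1)}=\frac vt .
\]
Since $b_2\le d^2\le v/(\beta+1)$ and $\beta>1$, induction gives $b_s\le v/(s+\beta-1)\le v/s$.
\end{proof}

Write $\|Z\|_{L^2}:=(\E\|Z\|^2)^{1/2}$ and $\theta:=(1+\alpha c)^{-2}$. The two lemmas combine for any choice of the $S^k$.

\begin{theorem}\label{thm:rec}
Under \eqref{steps} and Assumptions \ref{a:g}--\ref{a:G}, the iterates \eqref{rmalm} satisfy, for $k\ge1$,
\begin{align}
\|y^k-y^*\|_{L^2}&\le\sqrt\theta\,\|y^{k-1}-y^*\|_{L^2}+cL_h\sqrt{v/S^k},\label{recy}\\
\|x^k-x^*\|_{L^2}&\le(2\mu c)^{-1/2}\,\|y^{k-1}-y^*\|_{L^2}+\sqrt{v/S^k}.\label{recx}
\end{align}
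\end{theorem}

\begin{proof}
As $(\cdot)_+$ is nonexpansive, $\|y^k-\hat y^k\|\le cL_h\|x^k-\hat x^k\|$. Use the triangle inequality in $L^2$ through $\hat y^k$ and through $\hat x^k$, and apply Lemmas \ref{lem:exact} and \ref{lem:inner}.
\end{proof}

Squaring with $(a+b)^2\le2a^2+2b^2$ gives the recursions of \cite[Theorem 3.3]{WD}, and hence its bounds for constant $S^k$. The one difference is that $1/(2\mu c)$ replaces a constant $\theta'$ defined there from the modulus of $T_l^{-1}$. That constant does not occur in the statement of the main theorem, which we now prove.

\begin{theorem}\label{thm:main}
In the setting of Theorem \ref{thm:rec}, suppose $\rho:=2\theta<1$, and let $S^k=\lceil S^0\rho^{-k(1+q)}\rceil$ with $S^0>1$ and $q\ge0$. Then, for $k\ge1$,
\begin{equation}\label{rate}
\E\|y^k-y^*\|^2\le D\rho^k,\qquad \E\|x^k-x^*\|^2\le\Big(\frac D{\mu c\rho}+\frac{2v}{S^0}\Big)\rho^k,
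\end{equation}
where
\[
D:=\|y^0-y^*\|^2+\frac{2c^2L_h^2v\rho^q}{S^0(1-\rho^q)}\ \text{ if }q>0,\qquad
D:=\|y^0-y^*\|^2+\frac{12c^2L_h^2v}{S^0}\ \text{ if }q=0 .
\]
Both mean square errors are below $\varepsilon$ after $\mathcal O(1/\varepsilon^{1+q})$ inner steps in total.
\end{theorem}

\begin{proof}
Put $U_k:=\rho^{-k/2}\|y^k-y^*\|_{L^2}$ and $A:=cL_h\sqrt{v/S^0}$. By \eqref{recy},
\[
U_k\le U_{k-1}/\sqrt2+A\rho^{kq/2}.
\]
If $q>0$, squaring gives $U_k^2\le U_{k-1}^2+2A^2\rho^{kq}$, and summing gives $U_k^2\le D$. If $q=0$, then $U_k\le\sqrt D$ by induction, because $1/\sqrt2+1/\sqrt{12}<1$. This is the first bound in \eqref{rate}, and squaring \eqref{recx} gives the second.

Let $C$ be the larger constant in \eqref{rate}, let $0<\varepsilon\le C$, and let $K$ be the least integer with $C\rho^K<\varepsilon$. Then $\rho^{-K}\le C/(\rho\varepsilon)$, so
\[
\sum_{k=1}^KS^k\le2S^0\sum_{k=1}^K\rho^{-k(1+q)}\le\frac{2S^0}{1-\rho}\Big(\frac C{\rho\varepsilon}\Big)^{1+q}.\qedhere
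\]
\end{proof}

For $q>0$ this contains \cite[Theorem 3.4]{WD}, with the same $\rho$, $v$ and $D$. We have corrected two evident misprints there: the rate is printed as an equality, and the denominator of $\gamma_s^k$ as $n+\beta$.

\section{The strong concavity assumption}\label{sec:ex}

The choice $Y=\R^M_+$ is never available. It would force $g(y)\le g(y^*)-\frac\alpha2\|y-y^*\|^2$ for all $y\ge0$, whereas $g(y)\ge\min_Xf-\|y\|\max_X\|h\|$. We show that our assumptions can be met, and then that strong concavity near $y^*$ is enough.

\subsection{An example}

Take $n=M=1$, $f_0=0$, $F(x,\xi)=\frac12(x-\xi)^2$ with independent samples $\xi$ uniform on $[0,1]$, and $h(x)=x$. Choose any steps \eqref{steps} with $\mu=1$, and set $c=1$, $X=[-\beta-4,1]$ and $x^0=y^0=0$. On $Y=[0,\beta+4]$ we have $g(y)=g(0)+y/2-y^2/2$. Hence $\alpha=1$, $\rho=\frac12$ and $(x^*,y^*)=(0,\frac12)$.

The sampled gradient is $G=w-\xi+(y^k+w)_+\ge2w+y^k-1$, and the steps satisfy $\gamma_s^k<\frac12$ and $\gamma_1^k>1/(\beta+1)$. If $y^k\ge\beta+2$, then $w-\gamma G\le(1-2\gamma)w-\gamma(\beta+1)$. In that case $w_s^k\le0$ for all $s\ge2$, and so $y^{k+1}\le y^k$. In every case $y^{k+1}$ and $\hat y^{k+1}$ are at most $y^k+1$. Thus $y^k\le\beta+3$ and $\hat y^{k+1}\in Y$ for all $k$, and the sampled gradients are uniformly bounded. Assumptions \ref{a:g}--\ref{a:G} all hold.

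\subsection{Local strong concavity}

Locally strongly concave dual functions are studied in \cite{YN,Gui}. To handle them we measure distance on an exponential scale, a device familiar from drift analysis \cite{Haj}.

\begin{proposition}
Theorem \ref{thm:main} remains true, with another constant $D$, if Assumption \ref{a:g} is replaced by the following: for some dual solution $y^*$ and some $R>0$, the function $g$ is $\alpha$-strongly concave on $\{z\in\R^M_+:\|z-y^*\|\le R\}$.
\end{proposition}

\begin{proof}
Consider an exact step with $\hat r>0$, and let $t:=\min\{\hat r,R\}$. The function $\psi(u):=g(y^*+u(\hat y-y^*)/\hat r)$ is concave on $[0,\hat r]$, $\alpha$-strongly concave on $[0,t]$, and largest at $0$. Along the same segment, $l(\hat x,\cdot)$ is an affine majorant of slope $-(P+Q)/\hat r$ that touches $\psi$ at $\hat r$. Hence
\[
-(P+Q)/\hat r\le\psi'_-(\hat r)\le\psi'_-(t)\le-\alpha t .
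\]
By \eqref{gap}, $r\ge\hat r+\alpha c\min\{\hat r,R\}$, and this also holds if $\hat r=0$. The increasing convex function $\phi(u):=e^{u/R}-1$ satisfies $\phi(u)\le\phi'(u)\min\{u,R\}$. So $\phi(r)\ge(1+\alpha c)\phi(\hat r)$, and with $e_k:=\|y^k-\hat y^k\|$,
\[
\phi(r_k)\le\phi(\hat r_k+e_k)\le\big(1+\phi(e_k)\big)\sqrt\theta\,\phi(r_{k-1})+\phi(e_k).
\]
We have $e_k\le cL_h\|x^k-\hat x^k\|\le cL_hd$, and $\phi(u)/u$ is bounded on $(0,cL_hd]$. Lemma \ref{lem:inner} therefore gives $\E(\phi(e_k)^2\mid\mathcal H_0^{k-1})\le B^2\rho^k$ for a constant $B$. As $r_{k-1}$ is $\mathcal H_0^{k-1}$-measurable, $V_k:=\rho^{-k/2}\|\phi(r_k)\|_{L^2}$ satisfies
\[
V_k\le(1+B\rho^{k/2})V_{k-1}/\sqrt2+B .
\]
The coefficient of $V_{k-1}$ is eventually below $3/4$, so $V_k$ is bounded. Since $r_k\le R\phi(r_k)$, the first bound in \eqref{rate} holds with $D:=R^2\sup_kV_k^2$. The rest follows as before, because the proof of \eqref{recx} did not use strong concavity.
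\end{proof}

\section{Conclusions}\label{sec:con}

Both convergence theorems of Wang and Ding follow from the inequality $c(P+Q)\le\hat r(r-\hat r)$. Bounding the gaps from below gives the dual contraction and the primal estimate for the RMALM, and summing them gives the almost sure convergence of the SALM. We have kept the uniform second moment bound of \cite{WD} on the sampled gradients. It implicitly restricts the size of the multipliers, and replacing it by a condition on the problem data alone is not addressed here.

\end{document}
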